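# Regularization thresholds for integer transport with multiple linear optima

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the regularization level at which quadratically regularized transport plans with integer margins stop being optimal for the linear cost. When the linear optimum is unique, the threshold $\theta_q$ on the grid of size $1/q$ is known to decrease to the continuous threshold $\tau$. We remove the uniqueness assumption. A sharp bound of order $1/q$ compares the reciprocal thresholds on every grid. If $\tau$ is finite, an exact replication law holds beyond an explicit value of $q$. Its correction term is a piecewise-affine function evaluated along a rotation of a torus. It can oscillate and change sign, so the integer threshold can be the smaller one. For almost every choice of quadratic weights, we express the limit distribution of the correction through a random spanning forest. We find its mean and its exact range, and obtain the corresponding law at every change of support of the continuous path. For sufficiently large $q$, the exact replication law extends to all lattice polytopes and all positive definite quadratic forms.

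## 1 Introduction

A small quadratic penalty selects one solution of a linear transport problem without increasing the linear cost. Beyond a threshold, the penalty forces that cost to rise. The threshold depends on whether the transported units are divisible. The manuscript [1] compares the two cases when the linear optimum is unique and the continuous threshold $\tau$ is finite. Its Theorems 2 and 5 show that the threshold $\theta_q$ on the grid of size $1/q$ exceeds $\tau$, is nonincreasing in $q$, and satisfies

$$
\theta_q=\frac{\tau}{1-\rho_*/q}\tag{1}
$$

for a constant $\rho_*>0$ and all sufficiently large $q$. The argument rests on the fact that both problems select the same integer vertex. When linear optima are tied, the continuous selection may be fractional, and the grid selection then changes with $q$.

We determine the replication law for arbitrary linear costs. The main result, Theorem 4, replaces $\rho_*$ by a quasi-periodic sequence and gives an explicit range of $q$ in which the formula is exact. It contains (1) as a special case. Strict delay and monotonicity both fail in general, already for a four-by-four assignment problem with equal weights. For almost all weights, Theorem 7 gives the distribution of the correction. Its mean is proportional to the energy of an electrical current. The same current decides whether the integer threshold comes first for a positive fraction of replication factors. That fraction is less than one half, and the constant one half is optimal.

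Exact regularization of continuous linear programs goes back to Mangasarian and Meyer [3]. González-Sanz and Nutz [2, Theorem 2.5] compute $\tau$ for any polytope and inner product, without assuming uniqueness. Theorem 8 gives the grid correction to their threshold whenever it is finite and the vertices are integral. The cycle criterion that we use is standard [4], and our comparisons of optimizers follow the proximity method of Hochbaum and Shanthikumar [5]. Periodicity in large integer linear programs is also well established [6, 7]. Our reduction to a cone resembles Gomory's relaxation [6], although irrational weights lead here to corrections that need not be periodic.

The limit distribution uses the decomposition of the Voronoi cell of a flow lattice into cells indexed by spanning trees. This decomposition is due to An, Baker, Kuperberg and Shokrieh [8] and, in the form needed here, to de Jong and Shokrieh [9, Theorem 7.5]. Averaging over population size by equidistribution follows Janson's treatment of apportionment [10], which also produces sums of uniform variables. Our contribution is the exact reduction of the threshold to a function on this cell, the evaluation of that function, and the proof that the resulting law applies for almost all weights.

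Section 2 fixes notation. Sections 3 and 4 prove the uniform bound and the replication law. Section 5 derives the limit distribution, and Section 6 treats lattice polytopes.

## 2 Transport grids and cycle conditions

Let $\mu\in\mathbb Z_{++}^n$ and $\nu\in\mathbb Z_{++}^m$ have equal sums. For $q\in\mathbb Z_{++}$, put

$$
P=\Big\{x\in\mathbb R_+^{n\times m}:\sum_jx_{ij}=\mu_i,\ \sum_ix_{ij}=\nu_j\Big\},\qquad P_q=P\cap q^{-1}\mathbb Z^{n\times m}.
$$

The vertices of $P$ are integral by total unimodularity [11]. Give each connection $e=(i,j)$ a weight $b_e>0$, and write

$$
\langle x,y\rangle=\sum_eb_ex_ey_e,\qquad Q(x)=\|x\|^2=\langle x,x\rangle,\qquad |x|_b=\sum_eb_e|x_e|.
$$

A dot denotes the unweighted scalar product. With $\eta=1/t$, minimizing $c\cdot x+tQ(x)$ is equivalent to minimizing

$$
\Phi_\eta(x)=\eta\,c\cdot x+Q(x).
$$

For $\eta\ge0$, the minimizer $x(\eta)$ over $P$ is unique and continuous in $\eta$.

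Let $M$ be the face of $P$ on which $c\cdot x$ is minimal. We exclude the trivial case $M=P$. Let $\eta_*$ be the least $\eta\ge0$ with $x(\eta)\in M$. Let $\eta_q$ be the least $\eta\ge0$ at which some minimizer over $P_q$ lies in $M$. The thresholds are

$$
\tau=1/\eta_*,\qquad\theta_q=1/\eta_q,\qquad 1/0=\infty.
$$

They agree with those of [1] when $M$ is a point.

A *circulation* is a matrix with zero row and column sums. A *cycle* $g$ is the signed incidence matrix of an oriented simple cycle, with $g_e=+1$ on connections traversed from origin to destination and $g_e=-1$ on those traversed backward. Let $G(x)$ contain the cycles for which $g_e=-1$ implies $x_e>0$. Set

$$
A_g=c\cdot g,\qquad D_g(x)=-2\langle x,g\rangle,\qquad S_g=\|g\|^2.
$$

A cycle *conforms* to $y$ if $g_ey_e>0$ whenever $g_e\neq0$. Every circulation is a positive combination of conforming cycles, with integer coefficients if it is integral [4]. If $x,x'\in P$ and $g$ conforms to $x'-x$, then

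$$
g\in G(x),\qquad-g\in G(x'),\qquad D_g(x')<D_g(x).\tag{2}
$$

**Lemma 1 (Classical cycle conditions)** *A plan $x\in P$ minimizes $\Phi_\eta$ over $P$ if and only if $\eta A_g\ge D_g(x)$ for all $g\in G(x)$. A plan $x\in P_q$ minimizes $\Phi_\eta$ over $P_q$ if and only if $\eta A_g\ge D_g(x)-S_g/q$ for all $g\in G(x)$.*

*Proof.* The directional derivative along $g$ is $\eta A_g-D_g(x)$, so convexity and cycle decomposition give the first claim. The grid inequality says that $\Phi_\eta(x+g/q)\ge\Phi_\eta(x)$, and is therefore necessary. For $x'\in P_q$, write $q(x'-x)=\sum_kg^k$ with conforming cycles, allowing repetitions. Since $\langle g^k,g^l\rangle\ge0$,

$$
\Phi_\eta(x')-\Phi_\eta(x)\ge\sum_k\big[\Phi_\eta(x+g^k/q)-\Phi_\eta(x)\big].
$$

This proves sufficiency. □

## 3 Thresholds for an optimal face

Let $x^*$ minimize $Q$ over $M$, and define

$$
\Gamma=\max\{S_g/A_g:\ A_g>0,\ g\in G(x)\text{ for some }x\in M\}.
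$$

**Theorem 2 (Thresholds and a uniform bound)** *Let $z$ be any minimizer of $Q$ over $M\cap P_q$. Then*

$$
\eta_*=\max\Big\{0,\max_{\substack{g\in G(x^*)\\A_g>0}}\frac{D_g(x^*)}{A_g}\Big\},\qquad
\eta_q=\max\Big\{0,\max_{\substack{g\in G(z)\\A_g>0}}\frac{D_g(z)-S_g/q}{A_g}\Big\}.\tag{3}
$$

*For $\eta>\eta_q$, all grid optima lie in $M$. If $\eta_q>0$, there are grid optima both inside and outside $M$ at $\eta_q$. For every $q\ge1$,*

$$
\Big|\frac1\tau-\frac1{\theta_q}\Big|\le\frac\Gamma q.\tag{4}
$$

*Proof.* Some grid optimum lies in $M$ exactly when $z$ is a grid optimum. Every $g\in G(z)$ has $A_g\ge0$. If $A_g=0$, then $z+g/q\in M$, and the inequality of Lemma 1 holds by the choice of $z$. The remaining inequalities give the formula for $\eta_q$. The same argument at $x^*$ gives the formula for $\eta_*$.

Increasing $\eta$ strictly increases $\Phi_\eta(x)-\Phi_\eta(z)$ for every $x\notin M$. Hence no such plan is optimal for $\eta>\eta_q$. If $\eta_q>0$, a maximizing cycle in (3) gives the optimum $z+g/q\notin M$ at $\eta_q$.

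To prove (4), note that for $x\in M$ and $x'\in P\setminus M$, some cycle $g$ conforming to $x'-x$ has $A_g>0$. If $\eta_q>0$, take $x=x^*$ and let $x'\notin M$ be a grid optimum at $\eta_q$. Apply Lemma 1 to $-g$ at $x'$ and to $g$ at $x^*$. With (2), this gives

$$
\eta_qA_g\le D_g(x')+S_g/q\le D_g(x^*)+S_g/q\le\eta_*A_g+S_g/q.
$$

Thus $\eta_q\le\eta_*+\Gamma/q$, which also holds when $\eta_q=0$. If $\eta_*>0$, take $x=z$ and $x'=x(\eta)$ with $0\le\eta<\eta_*$. Then

$$
\eta A_g\le D_g(x')\le D_g(z)\le\eta_qA_g+S_g/q.
$$

Letting $\eta$ increase to $\eta_*$ gives $\eta_*\le\eta_q+\Gamma/q$, which again holds when $\eta_*=0$. □

The first formula in (3) is the cycle form of [2, Theorem 2.5]. The next example shows that neither side of (4) can be improved by a constant factor.

**Example 1 (Sharpness in both directions)** Let $p,N\ge2$ be integers. Take two origins and destinations $0,\dots,p$, with $\mu=(1,N+p-1)$ and $\nu=(N,1,\dots,1)$. Let $b_{10}=b_{20}=1/N$, and let the other weights be $1$. Let $c_{10}=1$, and let the other costs be $0$.

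Then $M=\{x_{10}=0\}$. For $j\ge1$ we have $x^*_{1j}=1/p$, and the largest $z_{1j}$ is $\lceil q/p\rceil/q$. A feasible cycle with positive cost moves flow of origin 1 from some destination $j\ge1$ to destination $0$. On $M$, it has $(A_g,D_g(x),S_g)=(1,4x_{1j},2+2/N)$. Hence $\Gamma=2+2/N$, $\eta_*=4/p$, and

$$
q(\eta_*-\eta_q)=\Gamma-4\big(\lceil q/p\rceil-q/p\big).
$$

This equals $\Gamma$ when $p$ divides $q$. For $q\equiv1\pmod p$, its ratio to $\Gamma$ tends to $-1$ as $p,N\to\infty$.

## 4 Replication and the oscillating correction

Fix $\eta_0>0$, and let $H$ be the support of $\bar x=x(\eta_0)$. Define the gradient $h$ by

$$
h\cdot y=\eta_0c\cdot y+2\langle\bar x,y\rangle.
$$

Optimality gives $h\cdot y\ge0$ for every circulation $y$ that is nonnegative outside $H$. Let $K$ be the cone of such circulations with $h\cdot y=0$. It contains the space $V$ of circulations supported on $H$. Put

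$$
\Lambda=K\cap\mathbb Z^{n\times m},\qquad L=V\cap\mathbb Z^{n\times m},\qquad\omega=\bar x-x^0\in V,
$$

where $x^0$ is a vertex of $P$ with support in $H$. The cycles of $H$ span $V$, so $V/L$ is a compact torus. The class of $\omega$ in this torus does not depend on $x^0$.

Let $\gamma>0$ be the least of the numbers $2b_e\bar x_e$ for $e\in H$ and the positive numbers $h\cdot g$ for $g\in G(\bar x)$. For $\sigma\ge0$, set

$$
W_\sigma=\max_{g\in G(\bar x)}(S_g+\sigma|A_g|).
$$

**Lemma 3 (Exact reduction to a cone)** *Suppose $|s|\le\sigma$, $q>W_\sigma/\gamma$, and $\eta=\eta_0-s/q\ge0$. The minimizers of $\Phi_\eta$ over $P_q$ are exactly the plans $x^0+k/q$ for which $k$ solves*

$$
\min_{k\in\Lambda}\big\{\|k-q\omega\|^2-s\,c\cdot k\big\}.\tag{5}
$$

*Proof.* Write $x=x^0+k/q$ and $y=q(x-\bar x)=k-q\omega$. Since $h\cdot\omega=0$, expansion gives

$$
q^2\Phi_\eta(x)=\text{constant}+q\,h\cdot k+\|k-q\omega\|^2-s\,c\cdot k.\tag{6}
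$$

The two objectives therefore agree, up to a constant, on their common feasible set. Both minima are attained. It suffices to show that every minimizer of either problem is feasible for the other.

Let $x$ be a grid optimum, and let $g$ conform to $y$. By (2), $g\in G(\bar x)$ and $-g\in G(x)$. Lemma 1 applied to $-g$ gives

$$
q\,h\cdot g+2\langle y,g\rangle\le S_g+sA_g\le W_\sigma.
$$

As $\langle y,g\rangle\ge0$, we obtain $h\cdot g<\gamma$, and hence $h\cdot g=0$. Cycle decomposition yields $y\in K$, so $k\in\Lambda$.

Conversely, let $k$ solve (5), and decompose $y\in K$ into conforming cycles. Each cycle $g$ in the decomposition has $h\cdot g\ge0$, so $h\cdot y=0$ forces $h\cdot g=0$. Outside $H$, the condition $g_e\ne0$ implies $g_e=1$ and $k_e=y_e\ge1$. Thus $k-g\in\Lambda$. Comparing $k$ with $k-g$ gives

$$
2\sum_{e:g_e\ne0}b_e|y_e|=2\langle y,g\rangle\le S_g+sA_g<q\gamma.
$$

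Every $e$ with $y_e\ne0$ lies on one of these cycles. Hence $|y_e|<q\bar x_e$ on $H$, and $x=\bar x+y/q$ belongs to $P_q$. □

Now suppose $\tau<\infty$ and take $\eta_0=\eta_*$, so that $\bar x=x^*$. The linear cost is nonnegative on $K$ and vanishes on $V$. Split $\Lambda$ into $\Lambda_0$ and $\Lambda_+$ according to whether $c\cdot k$ is zero or positive. A maximizing cycle in the first formula of (3) belongs to $\Lambda_+$. For $r\in V$, define

$$
\Psi(r)=\min_{k\in\Lambda_+}\frac{\|k-r\|^2-\min_{l\in\Lambda_0}\|l-r\|^2}{c\cdot k}.\tag{7}
$$

**Theorem 4 (Replication law for arbitrary linear costs)** *Suppose $\tau<\infty$. The function $\Psi$ is continuous, piecewise affine, and $L$-periodic. For every integer $q>\max\{\Gamma\tau,\,W_\Gamma/\gamma\}$,*

$$
\theta_q=\frac{\tau}{1-\tau\Psi(q\omega)/q}.\tag{8}
$$

*If $b$ is rational, the sequence $\Psi(q\omega)$ is periodic. If $x^*$ is integral, it is constant, with*

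$$
\tau\Psi(q\omega)=\min\{S_g/D_g(x^*):\ g\in\Lambda_+\text{ a cycle}\}.\tag{9}
$$

*Proof.* On a bounded set of $r$, the quotient in (7) tends uniformly to infinity with $\|k\|$. Only finitely many $k$ and $l$ are therefore relevant there. Each difference $\|k-r\|^2-\|l-r\|^2$ is affine in $r$, so $\Psi$ is continuous and piecewise affine. Translation by $L$ preserves $\Lambda_0$, $\Lambda_+$, and the linear cost. This gives periodicity.

By (7), problem (5) has minimizers in both $\Lambda_0$ and $\Lambda_+$ exactly when $s=\Psi(q\omega)$. Take $s=q(\eta_*-\eta_q)$. Theorem 2 gives $|s|\le\Gamma$, and $q>\Gamma\tau$ then gives $\eta_q>0$. At $\eta_q$ there are thus grid optima both inside and outside $M$. By Lemma 3, they correspond to minimizers in $\Lambda_0$ and $\Lambda_+$. Hence $q(\eta_*-\eta_q)=\Psi(q\omega)$, which is (8).

The plan $x^*$ minimizes $Q$ on the rational affine space $x^0+V$. It is therefore rational when $b$ is rational, and $\omega$ then has finite order modulo $L$.

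If $x^*$ is integral, then $\omega\in L$ and $\Psi(q\omega)=\Psi(0)=\min_{k\in\Lambda_+}\|k\|^2/(c\cdot k)$. Write $k=\sum_ig^i$ with conforming cycles, which all belong to $\Lambda$. Since $\|k\|^2\ge\sum_iS_{g^i}$ and $c\cdot k=\sum_iA_{g^i}$, the minimum is attained by a cycle. Every cycle in $\Lambda$ satisfies $A_g=\tau D_g(x^*)$, which proves (9). □

A unique linear optimum is integral, and the right side of (9) is then the constant $\rho_*$ of [1]. Thus Theorem 4 recovers (1), together with an explicit range of validity. For a fractional $x^*$, the numerator in (7) can be negative, because the critical cone may contain a closer lattice point with positive linear cost.

**Example 2 (An earlier integer threshold with equal weights)** Let $n=m=4$, with all margins and weights equal to $1$. Let $c_{11}=1$, and let the other costs be $0$. Write $\varphi_k(a)$ for the least sum of squares of $k$ integers with sum $a$. Among grid plans with $qx_{11}=u$, the least value of $q^2Q(x)$ is

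$$
f(u)=u^2+2\varphi_3(q-u)+\varphi_9(2q+u).
$$

Indeed, the margins fix the totals of the rest of the first row, the rest of the first column, and the remaining block. The matrix that is constant on each of these parts has an integer rounding with the same margins, by total unimodularity. This rounding attains all three minima.

Since $f$ is convex, $q\eta_q$ is the positive part of $f(0)-f(1)$. This difference is nonnegative, and

$$
q\eta_q=4\lceil q/3\rceil-2\lfloor2q/9\rfloor-4.
$$

Letting $q\to\infty$ in (4) gives $\tau=9/8$. The correction $q(\eta_*-\eta_q)$ has period nine, with successive values

$$
\tfrac19\,(8,\ 16,\ 24,\ -4,\ 22,\ 30,\ 2,\ 10,\ 36).\tag{10}
$$

Thus $\theta_q<\tau$ exactly when $q\equiv4\pmod9$. For instance, $\theta_4=1$ and $\theta_5=5/2$.

## 5 Distribution of the correction

Return to a general $\eta_0>0$, and call it a *transition* if $K\ne V$. A positive $\eta_*$ is a transition. So is every positive parameter at which the support of $x(\eta)$ is not locally constant. To see this, let $g$ conform to $x(\eta)-\bar x$. Then $\eta A_g\le D_g(x(\eta))$, which by continuity forces $h\cdot g=0$ for $\eta$ near $\eta_0$. Hence $x(\eta)-\bar x\in K$ for such $\eta$, and $K=V$ makes the support locally constant.

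Regard $H$ as a graph on all origins and destinations, and contract its components. Each connection $(i,j)\notin H$ becomes an arc from the component of $i$ to that of $j$, possibly a loop. The part of a circulation outside $H$ is a circulation of this contracted graph.

Let $\Pi$ be the orthogonal projection onto $V$ for $\langle\cdot,\cdot\rangle$. Let $\tilde c\in V$ satisfy $\langle\tilde c,v\rangle=c\cdot v$ for all $v\in V$. Call a transition *simple* if both of the following hold:

- $K=V+\mathbb R_+g$ for a cycle $g$ whose connections outside $H$ form one simple directed cycle of the contracted graph.
- The circulation $J=g-\Pi g$ has $A:=c\cdot J\ne0$.

For resistances $b_e$, the circulation $J$ is the current of least energy that agrees with $g$ outside $H$. Lemma 6 will show that all transitions are simple for almost every $b$.

### 5.1 The cost of one unit

Fix a simple transition. For $r\in V$, define the continuous $L$-periodic function

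$$
X(r)=\min_{k\in g+L}\|k-r\|^2-\min_{l\in L}\|l-r\|^2.
$$

The cycle $g$ crosses each component of $H$ at most once. Root each crossed component at the node where $g$ enters it, and root the other components arbitrarily. A spanning forest $T$ means a choice of spanning tree in every component. Orient it away from the roots.

Call $(T,\xi)$ *admissible* if:

- $\xi_e=+1$ on edges of $T$ oriented from origin to destination, and $\xi_e=-1$ on its other edges;
- $|\xi_e|\le1$ on $H\setminus T$;
- $\xi_e=g_e$ outside $H$.

Choose $T$ with probability proportional to $\prod_{e\in H\setminus T}b_e$. Given $T$, choose the coordinates $\xi_e$ for $e\in H\setminus T$ independently and uniformly in $[-1,1]$. Put

$$
Y=\langle\xi,J\rangle=\sum_eb_e\xi_eJ_e.\tag{11}
$$

**Lemma 5 (Spanning forest formula)** *At a simple transition, the following hold.*

*(a) For $r\in V$, $\lambda\in\mathbb Z_+$, and $k\in\lambda g+L$, we have $\|k-r\|^2-\min_{l\in L}\|l-r\|^2\ge\lambda X(r)$.*

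*(b) If $r$ is uniform on $V/L$, then $X(r)$ has the law of $Y$.*

*(c) This law is symmetric about $\|J\|^2$. Its support and the range of $X$ both equal*

$$
I=\big[\,2\|J\|^2-|J|_b,\ |J|_b\,\big].\tag{12}
$$

*It is a point mass if $J$ is integral, and has a piecewise-polynomial density otherwise.*

*Proof.* Let $(T,\xi)$ be admissible, and put $r=\Pi\xi/2$. Each $k\in\lambda g+L$ is integral, so $\|k\|^2\ge|k|_b\ge\langle\xi,k\rangle$. Therefore

$$
\|k-r\|^2-\|r\|^2\ge\langle\xi-\Pi\xi,k\rangle=\langle\xi,k-\Pi k\rangle=\lambda\langle\xi,J\rangle.\tag{13}
$$

The case $\lambda=0$ shows that $r$ belongs to the Voronoi cell

$$
\mathcal V=\{r\in V:\|r\|\le\|l-r\|\text{ for all }l\in L\}.
$$

For $\lambda=1$, replace each path of $g$ within a component by the path of $T$ with the same ends. The resulting $k$ agrees with $\xi$ on its support and gives equality in (13). Hence

$$
X(\Pi\xi/2)=\langle\xi,J\rangle,\tag{14}
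$$

and (a) holds at $r$.

We next rederive the decomposition of [8, 9] in this notation. Let $r\in\mathcal V$. For $e=(i,j)\in H$, give the arcs $i\to j$ and $j\to i$ the lengths $b_e(1-2r_e)$ and $b_e(1+2r_e)$. These two lengths have a positive sum, and a cycle $l$ in $H$ has length $\|l-r\|^2-\|r\|^2\ge0$. Thus there are shortest-path distances $\pi$ from the roots and a shortest-path forest $T$. Set

$$
\xi_e=2r_e+(\pi_j-\pi_i)/b_e\qquad(e=(i,j)\in H),\tag{15}
$$

and $\xi_e=g_e$ elsewhere. The shortest-path inequalities make $(T,\xi)$ admissible. Potential differences sum to zero along circulations, so $\Pi\xi=2r$. The translates of $\mathcal V$ by $L$ cover $V$, and (a) follows.

Conversely, any admissible pair with $\Pi\xi=2r$ has the form (15) for some potential that vanishes at the roots. Admissibility says that the increments of this potential are at most the arc lengths, with equality along $T$. The potential must therefore be $\pi$. Thus $r$ determines $\xi$. It also determines $T$ if $|\xi_e|<1$ throughout $H\setminus T$.

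For fixed $T$, the fundamental cycles $l^e$, $e\in H\setminus T$, oriented so that $l^e_e=1$, form a basis of $L$. In the coordinates $\langle r,l^e\rangle$ on $V$, the map $\xi\mapsto\Pi\xi/2$ sends $\xi_e$ to $b_e\xi_e/2$ plus a constant. Its image is a box of volume $\prod_{e\in H\setminus T}b_e$. Changes of lattice basis are unimodular, so these volumes use the same measure for every $T$. The boxes cover $\mathcal V$ and have disjoint interiors. Since $\mathcal V$ is a fundamental domain for $L$ up to a null set, (14) proves (b).

Orthogonality gives

$$
X(r)=\|J\|^2+\operatorname{dist}(r-\Pi g,L)^2-\operatorname{dist}(r,L)^2.
$$

Hence $X(\Pi g-r)=2\|J\|^2-X(r)$, which proves symmetry. Also $X\le|J|_b$ by (14).

To attain this bound, allow the arc $i\to j$ of $H$ when $J_{ij}\ge0$, and the arc $j\to i$ when $J_{ij}\le0$. Let $U$ be the set reachable from a root. The net outflow of $J$ from $U$ through $H$ is $0$ or $1$, since $U$ contains the entry node if there is one. If $U$ were not the whole component, every edge of $H$ leaving $U$ would carry negative outflow, a contradiction. We may therefore choose $T$ from allowed arcs and set $\xi_e=\operatorname{sign}J_e$ on $H\setminus T$. Then $\langle\xi,J\rangle=|J|_b$. Symmetry and continuity on the connected torus identify both the range and the support with $I$.

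If $J$ is integral, then $\Pi g\in L$ and $X$ is constant. Otherwise $J$ is nonzero somewhere on $H\setminus T$ for every $T$, because a circulation that is integral outside a forest is integral. Given $T$, the variable $Y$ is then a constant plus a nontrivial sum of independent uniform variables. Such a sum has a piecewise-polynomial density. □

### 5.2 Generic weights

We use Weyl's theorem [12]: the sequence $(q\omega)_{q\ge1}$ is equidistributed in $V/L$ if $1$ and the coordinates of $\omega$ in a basis of $L$ are linearly independent over $\mathbb Q$.

**Lemma 6 (Generic transitions)** *Fix $\mu$, $\nu$, and $c$. For Lebesgue-almost every $b$, every transition is simple, and its sequence $(q\omega)$ is equidistributed in $V/L$.*

*Proof.* There are finitely many supports, so fix $H$ and $x^0$. Extend vectors $a\in\mathbb R^H$ by zero, and set

$$
\mathcal A=x^0+V,\qquad\mathcal B=\{(\eta,a)\in\mathbb R\times\mathbb R^H:(\eta c+2a)\cdot v=0\text{ for all }v\in V\}.
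$$

The affine space $\mathcal A\times\mathcal B$ has dimension $|H|+1$. A transition with support $H$ determines the point $(\bar x,\eta_0,a)$ of this space, where $a_e=b_e\bar x_e$. The weights on $H$ are recovered by the map

$$
(x,\eta,a)\longmapsto(a_e/x_e)_{e\in H},\tag{16}
$$

which is smooth where $x$ is positive on $H$. The image of an affine subspace of codimension two is null in $\mathbb R^H$. It is enough to cover the exceptional weights by countably many such images.

For a cycle $g$ that is nonnegative outside $H$ and not in $V$, define on $\mathcal B$ the linear form $f_g(\eta,a)=(\eta c+2a)\cdot g$. It vanishes at the transition exactly when $g\in K$. Define also

$$
\partial g=\sum_{(i,j)\notin H}g_{ij}(\mathbf 1_j-\mathbf 1_i),
$$

where $\mathbf 1_i$ and $\mathbf 1_j$ are unit vectors indexed by origins and destinations. This vector is nonzero. For any node potential $\pi$, the point with $\eta=0$ and $a_{ij}=\pi_j-\pi_i$ on $H$ belongs to $\mathcal B$. At that point, $f_g=-2\pi\cdot\partial g$. Thus $f_g$ is nonzero on the hyperplane $\eta=0$. Moreover, $f_g$ and $f_{g'}$ are independent unless $\partial g$ and $\partial g'$ are proportional.

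*Equidistribution.* Every transition satisfies at least one equation $f_g=0$. A rational dependence among $1$ and the coordinates of $\omega$ also places $\bar x$ in one of countably many hyperplanes of $\mathcal A$. These conditions together have codimension two.

*The cone.* Discard the images of all subspaces $f_g=f_{g'}=0$ with independent forms. For the remaining weights, all cycles in $K\setminus V$ have proportional vectors $\partial g$.

Let $E'$ be the set of connections outside $H$ used by these cycles, and let $y\in K$ be the sum of the cycles. Every arc of $E'$ lies on a simple directed cycle of the contracted graph within $E'$. Any such directed cycle lifts, by paths in $H$, to a cycle $g\in G(\bar x)$. Since $y-g$ is nonnegative outside $H$, we have $0\le h\cdot g\le h\cdot y=0$. Hence $g\in K$. The vector $\partial g$ equals $+1$ at the entry nodes, $-1$ at the exit nodes, and zero elsewhere. All simple directed cycles in $E'$ therefore have the same entry and exit nodes.

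Fix one of them, with lift $g$. Any further arc of $E'$ would join one of its exit nodes to an entry node other than the next one. That arc would close a directed cycle through fewer components, which is impossible. Thus $E'$ is a single directed cycle. Every element of $K$ is constant on $E'$ and zero outside $H\cup E'$. It follows that $K=V+\mathbb R_+g$.

*The coefficient $A$.* Suppose $c\cdot J=0$. For small $\varepsilon$, put

$$
x'=\bar x-\varepsilon\tilde c/2,\qquad\eta'=\eta_0+\varepsilon,\qquad a'_e=b_ex'_e.
$$

For every circulation $w$,

$$
(\eta'c+2a')\cdot w=h\cdot w+\varepsilon\,c\cdot(w-\Pi w).
$$

This vanishes for $w\in V$ and for $w=g$. Hence $(x',\eta',a')$ belongs to $\mathcal A\times\mathcal B$, satisfies $f_g=0$, and has the same image under (16). We can choose $\eta'$ rational. Fixing a rational value of $\eta$ and imposing $f_g=0$ gives countably many subspaces of codimension two. □

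### 5.3 The limit law

A sequence indexed by $q$ has a *limit distribution* if the empirical measures of its initial segments converge weakly. Densities of sets of integers are natural densities. Finitely many infinite terms are disregarded.

**Theorem 7 (Limit law under replication)** *Fix $\mu$, $\nu$, and $c$. For Lebesgue-almost every $b$, the following hold, with $J$, $A$, $Y$, and $I$ taken at the transition concerned.*

*(i) If $\tau<\infty$, then $q(\theta_q-\tau)$ has the limit distribution of $\tau^2Y/A$. This distribution is symmetric about its mean $\tau^2\|J\|^2/A>0$. The set of limit points of the sequence is the whole interval $(\tau^2/A)I$. In particular, the sequence converges if and only if $J$ is integral.*

*(ii) If $\tau<\infty$, the set $\{q:\theta_q<\tau\}$ has density $\mathbb P(Y<0)<1/2$. This density is positive if and only if*

$$
\sum_eb_e|J_e|>2\sum_eb_eJ_e^2.\tag{17}
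$$

*(iii) Let $\eta_0$ be any transition and let $s\in\mathbb R$. The set of $q$ for which some minimizer of $\Phi_{\eta_0-s/q}$ over $P_q$ has support in $H$ has density $\mathbb P(Y\ge sA)$.*

*Proof.* Take $b$ as in Lemma 6. Since $g$ has an entry $1$ outside $H$, the set $\Lambda$ is the union of the cosets $\lambda g+L$ for $\lambda\in\mathbb Z_+$. On such a coset, $c\cdot k=\lambda A+\langle\tilde c,k\rangle$.

At $\eta_*$, we have $\tilde c=0$ and $A>0$. Thus $\Lambda_0=L$, and Lemma 5(a) gives $\Psi=X/A$. By (8),

$$
q(\theta_q-\tau)=\tau^2X(q\omega)/A+O(1/q).
$$

Equidistribution and Lemma 5(b) give the limit distribution. Every tail of $(q\omega)$ is dense in the torus, so Lemma 5(c) gives the rest of (i).

For large $q$, formula (8) also shows that $\theta_q<\tau$ exactly when $X(q\omega)<0$. The law of $Y$ has no atom at zero, so the density is $\mathbb P(Y<0)$. By symmetry, this equals $\mathbb P(Y>2\|J\|^2)$. The interval $(0,2\|J\|^2)$ contains the center of the support and has positive probability. Hence the density is less than $1/2$. It is positive exactly when the left endpoint of $I$ is negative, which is (17).

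At a general transition, put $r=q\omega+s\tilde c/2$. On $\lambda g+L$, the objective in (5) equals $\|k-r\|^2-\lambda sA$ plus a constant independent of $k$ and $\lambda$. By Lemma 5(a), a minimizer with $\lambda=0$ exists exactly when

$$
X(q\omega+s\tilde c/2)\ge sA.\tag{18}
$$

By Lemma 3, this is the event in (iii) for all large $q$. The translated sequence remains equidistributed. Either $X$ is constant or its law has no atoms. In both cases, (18) holds with density $\mathbb P(Y\ge sA)$. □

The identity $\Psi=X/A$ uses only simplicity. In Example 2, the transition is simple, with $A=1$, $\|J\|^2=16/9$, and $|J|_b=4$. The periodic values (10) have mean $16/9$ and attain both endpoints of $I=[-4/9,4]$. They do not fill this interval, so the exceptional set of weights in Theorem 7 cannot be removed.

**Example 3 (The density bound is sharp)** Take $N=p$ in Example 1 and perturb the weights slightly. Then $\tau$ remains finite, and $H$ contains every connection except $(1,0)$. Put

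$$
\beta_j=b_{1j}+b_{2j},\qquad R=\Big(\sum_{j\ge1}1/\beta_j\Big)^{-1}.
$$

For $j\ge1$, the current is $J_{2j}=-J_{1j}=R/\beta_j$. Destination $0$ contributes $\beta_0$ to (11). A spanning tree contains both connections of exactly one destination $j\ge1$, which contributes $R$.

At any other destination, omitting $(1,j)$ gives a uniform contribution on $[R(b_{2j}-b_{1j})/\beta_j,\,R]$. Omitting $(2,j)$ gives a uniform contribution on the rest of $[-R,R]$. The probabilities of these choices are proportional to the lengths of the two intervals. Hence $Y$ has the law of

$$
\beta_0+R(1+U_1+\dots+U_{p-1}),
$$

where the $U_i$ are independent and uniform on $[-1,1]$. For each $p$, choose weights covered by Theorem 7 with $\beta_0/R\le2$. This is possible because the unperturbed ratio is $1$. The central limit theorem gives $\mathbb P(Y<0)\to1/2$ as $p\to\infty$.

## 6 Lattice polytopes

The exact law does not require a network or a separable penalty. Let $P\subset\mathbb R^d$ be a polytope with integer vertices, and put $P_q=P\cap q^{-1}\mathbb Z^d$. Let $Q(x)=\langle x,x\rangle$ for any inner product, and let $c\cdot x$ be nonconstant on $P$. Define $M$, $x^*$, $\tau$, and $\theta_q$ as before, and suppose $\tau<\infty$. By [2, Theorem 2.5],

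$$
\eta_*=\max_v\frac{-2\langle x^*,v-x^*\rangle}{c\cdot(v-x^*)},\tag{19}
$$

where $v$ ranges over the vertices outside $M$.

Let $C$ be the cone of feasible directions at $x^*$, and let $h$ be the gradient of $\Phi_{\eta_*}$ there. Let $V$ be the direction space of the smallest face containing $x^*$, and let $x^0$ be a vertex of that face. Put $K=\{y\in C:h\cdot y=0\}$. Define $\Lambda$, $\Lambda_0$, $\Lambda_+$, $L$, $\omega$, and $\Psi$ as in Section 4.

**Theorem 8 (Replication law for lattice polytopes)** *Under these assumptions, $\Psi$ is continuous, piecewise affine, and $L$-periodic, and (8) holds for all sufficiently large $q$.*

*Proof.* Both $c$ and $h$ are nonnegative on $C$ and vanish on $V$. A maximizing vertex in (19) gives $v-x^0\in\Lambda_+$. The first paragraph of the proof of Theorem 4 therefore applies. Since the face has integer vertices, $V/L$ is compact and $\Psi$ is bounded.

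The cone $C$ is rational. By Gordan's lemma, its integer points are the nonnegative integer combinations of finitely many of them [11, Theorem 16.4]. Hence the positive values of $h\cdot k$ on $C\cap\mathbb Z^d$ are at least some $\delta>0$.

Put $r=q\omega$, $s=\Psi(r)$, and $\eta=\eta_*-s/q$, which is positive for large $q$. Since $c\cdot r=0$, the objective in (5) is

$$
f(k)=\|k-r\|^2-s\,c\cdot(k-r).
$$

By (7), it has minimizers over $\Lambda$ in both $\Lambda_0$ and $\Lambda_+$. There is a constant $B$, independent of $q$, such that

$$
\min_\Lambda f\le\operatorname{dist}(r,L)^2\le B,\qquad f(k)\ge\tfrac12\|k-r\|^2-B\quad\text{for all }k.
$$

Thus all minimizers lie within a fixed distance of $r$. The polytope agrees with $x^*+C$ near $x^*$. For large $q$, the corresponding points $x^0+k/q=x^*+(k-r)/q$ therefore belong to $P_q$.

Every point of $P_q$ has the form $x^0+k/q$ with $k\in C\cap\mathbb Z^d$, and (6) remains valid. If $k\notin\Lambda$, then $q\,h\cdot k+f(k)\ge q\delta-B>B$ for large $q$. The minimizers of $f$ over $\Lambda$ thus give grid optima at $\eta$, both inside and outside $M$. At any smaller parameter, the optimum outside $M$ is strictly better than every point of $M\cap P_q$. Hence $\eta_q=\eta$, which is (8). □
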